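# Deep Linear Neural Networks at Finite Temperature: Embedded Spin Glasses and the Worst-Case Hardness of Kernel Renormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep linear networks are the standard solvable model of Bayesian learning beyond infinite width. The Back-Propagating Kernel Renormalization (BPKR) of Li and Sompolinsky describes them by an $m\times m$ order parameter, where $m$ is the number of outputs. At zero temperature, one diagonalization and $m$ scalar equations determine this matrix. We prove that no efficient general solution exists at positive temperature unless $\mathsf P=\mathsf{NP}$, and we locate the boundary. Let $L$ be the number of hidden layers and $\alpha$ the ratio of sample size to width. For $L=1$ and $\alpha\le1$, the free energy is strictly convex for all data. For every other pair $(L,\alpha)$ and every fixed positive temperature, we construct well-conditioned training sets with $2n$ outputs whose free energy has $2^n$ separated valleys. Their depths reproduce, to any accuracy, a prescribed antiferromagnetic Ising Hamiltonian with fields. Hence, when the number of outputs is allowed to grow, approximating the mean predictor within a constant is NP-hard. For $L=1$ this happens although the training cost has no suboptimal local minima. With one output, the construction gives arbitrarily many phases and exponentially slow Langevin relaxation. For $L\ge2$ it also shows that minimizing the squared error with weight decay is NP-hard.

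## I. INTRODUCTION

Much of the theory of deep learning rests on a few models that can be solved. Infinitely wide networks reduce to Gaussian processes with a fixed kernel [1]. Deep linear neural networks (DLNNs) go a step further, since their internal representations adapt to the task [2]. Li and Sompolinsky [3] analyzed the Gibbs distribution of DLNNs when the sample size $P$ is proportional to the width $N$, without assumptions on the statistics of the data. Their method, the BPKR, now underlies a family of theories for nonlinear networks [4–6].

The solution in [3] is explicit in two cases. With one output it is a scalar equation at any temperature $T$. With $m$ outputs and $T=0$, the matrix order parameter splits into $m$ independent modes. For $m>1$ and $T>0$, Appendix C of [3] derives a matrix equation and notes that it could not be separated into equations for the eigenvalues. This remaining case is ordinary Bayesian regression with several noisy targets. Later work gave closed forms at finite width for one noiseless output [7], and exact integral representations in general [8,9]. These representations leave a matrix integral to be evaluated.

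There are reasons to expect this last step to be harmless. The squared error of a DLNN has no suboptimal local minima [10,11], and with one hidden layer this remains true under weight decay. The first-order transitions recently found beyond kernel renormalization rely on nonlinear units [12]. We show that the step is nevertheless as hard, in the worst case, as finding the ground state of a spin glass.

Section II sets up the theory and identifies the cases that remain simple. In particular, one hidden layer gives a convex problem when $\alpha=P/N\le1$. Section III shows that for every other depth and load, the data can shape the free energy into any number of equal wells. Section IV uses four wells to embed an Ising model in the eigenvectors of the order parameter. Section V deduces that prediction is NP-hard when $m$ may grow, and that with two or more hidden layers, so is training with weight decay. For one hidden layer, the boundary $\alpha=1$ between the wide and narrow networks of [3] is thus a sharp computational threshold. Proofs are given in the Appendices.

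## II. THE BPKR AT FINITE TEMPERATURE

### A. Statistical mechanics of learning with multiple outputs

The network has $L$ hidden layers of width $N$, and $m\le N$ outputs:

$$f(x)=N^{-L/2}N_0^{-1/2}A^\top W_L\cdots W_1x,\qquad x\in\mathbb R^{N_0}. \tag{1}$$

Its weights $\Theta$ follow the Gibbs distribution $\propto e^{-E/T}$, with

$$E(\Theta)=\frac12\sum_{\mu=1}^P|f(x^\mu)-y^\mu|^2+\frac{T}{2\sigma^2}|\Theta|^2. \tag{2}$$

This is the posterior for a Gaussian prior and label noise of variance $T$. We set $\sigma=1$, which amounts to rescaling the weights and inputs.

The input kernel is $K_0(x,x')=x^\top x'/N_0$, and $K_0$ also denotes its $P\times P$ matrix on the training set. The labels form a $P\times m$ matrix $Y$ with vectorization $\hat Y$. We write $\langle\cdot\rangle$ for Gibbs averages and $\|\cdot\|$ for the Frobenius norm. The positive constants $c,C$ may change from line to line, but never depend on $N$ or $m$.

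**The order parameter:** Let $Q=G^\top G$, where $G=N^{-L/2}W_2^\top\cdots W_L^\top A$. Under the prior, given $G$, the function $f$ is Gaussian with covariance $Q\otimes K_0$. Integrating out $W_1$ therefore multiplies the prior of $Q$ by $e^{-N\ell(Q)/2}$, where

$$\ell(Q)=\frac1N\hat Y^\top(Q\otimes K_0+TI)^{-1}\hat Y+\frac1N\log\det(I+Q\otimes K_0/T)\ \ge0. \tag{3}$$

Define the free energy function on positive definite matrices,

$$S(Q)=L\operatorname{Tr}(Q^{1/L}-I)-\log\det Q+\ell(Q). \tag{4}$$

Up to a constant, $NS/2$ is the effective Hamiltonian of [3], whose renormalization matrix is $\mathcal U_0=Q^{1/L}$. The BPKR equation is $\nabla S=0$.

Suppose $K_0$ is invertible, with eigenvalues $\lambda_r$, multiplicities $\nu_rN$ and spectral projectors $E_r$. Put $t_r=T/\lambda_r$ and $\Sigma_r=Y^\top E_rY/(N\lambda_r)$. Then

$$S(Q)=\operatorname{Tr}g(Q)+\sum_r\operatorname{Tr}\big[\Sigma_r(Q+t_rI)^{-1}\big], \tag{5}$$

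$$g(q)=L(q^{1/L}-1)-\log q+\sum_r\nu_r\log(1+q/t_r). \tag{6}$$

The readout covariance of [3] is $\mathcal R_0=Y^\top K_0^{-1}Y/P=\alpha^{-1}\sum_r\Sigma_r$. We call a family of training sets *well conditioned* if the spectra of $K_0$ and $\mathcal R_0$ lie in a fixed interval $[1/C,C]$.

**Finite width:** We need $S$ to control the actual network while $m$ grows. Let $Z(\mathcal B)$ be the prior average of $e^{-N\ell(Q)/2}\mathbf 1_{Q\in\mathcal B}$, the unnormalized Gibbs weight of a set $\mathcal B$.

**Lemma 1.** *Fix $L$, $T$, a constant $C_0$ and a well-conditioned family. Let $s\le C_0m$, and let $Q_*$ have spectrum in $[1/C_0,C_0]$. For $N\ge\max(m,C)$,*

$$Z(\{S\ge s\})\le N^{Cm^2}e^{-Ns/2},\qquad Z(\{\|Q-Q_*\|\le1/N\})\ge N^{-Cm^2}e^{-NS(Q_*)/2}.$$

The proof is in Appendix A.

### B. Solvable cases

**Zero temperature:** As $T\to0$ at fixed data, all the $t_r$ vanish, and the labels enter (5) only through $\mathcal R_0$. Diagonalizing this matrix gives the independent modes of [3].

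**Commuting data:** Modes also decouple at $T>0$ if the $\Sigma_r$ commute, as they do when $K_0\propto I$. Write $\Sigma_r=\operatorname{diag}(\rho_{r1},\dots,\rho_{rm})$ and $s_i(q)=g(q)+\sum_r\rho_{ri}/(q+t_r)$. If $Q$ has eigenpairs $(q_j,v_j)$, then

$$S(Q)=\sum_{i,j}v_{ji}^2\,s_i(q_j)\ge\sum_i\min s_i,$$

and a diagonal $Q$ attains this bound.

**Wide networks with one hidden layer:** Here the modes need not decouple, but the problem is convex (Appendix B).

**Theorem 1.** *Let $L=1$ and $T>0$, with arbitrary data. If $\alpha\le1$, then $S$ is strictly convex and the BPKR equation has exactly one solution. If $N\ge P+m+1$, the exact posterior of $Q$ is log-concave. It can then be sampled to total variation error $\xi$ in time polynomial in the dimensions, the magnitude of the data, $1/T$ and $1/\xi$.*

The rest of the paper concerns all remaining depths and loads:

$$L=1,\ \alpha>1,\qquad\text{or}\qquad L\ge2,\ \alpha>0. \tag{7}$$

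Since $\alpha=P/N$, we take $\alpha$ rational. Constants may depend on $L$, $\alpha$ and $T$.

## III. MULTIPLE PHASES

### A. Shaping the free energy

Each input direction with $t_r\ll q$ adds $N^{-1}\log q$ to $g$, up to a constant, while the prior entropy adds $-\log q$. A narrow network is left with the concave term $(\alpha-1)\log q$. A deeper network has the concave term $Lq^{1/L}$ at any load.

Up to a constant, each of these terms is *minus* a positive superposition of the functions $1/(q+t)$. By (5), the labels can add any positive superposition of the same functions. They can therefore cancel the concave term over a range of $q$, which leaves room for perturbations of either sign. Appendix C turns this into the following statement.

**Lemma 2.** *Assume (7) and fix $k\ge2$. There are an integer $R\ge2k$, distinct positive rationals $t_1,\dots,t_R$, positive rationals $\nu_r$ with sum $\alpha$, positive reals $\rho_r$, and rationals $s_0$ and $q_a=aq_1>0$ for $1\le a\le k$, such that*

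$$V(q)=g(q)+\sum_r\frac{\rho_r}{q+t_r}-s_0$$

*vanishes at every $q_a$ and satisfies*

$$V(q)\ge c\min\{1,\ \min_a(q-q_a)^2\}\qquad\text{for all }q>0. \tag{8}$$

*The $\rho_r$ can be computed to $b$ bits in time polynomial in $b$.*

**The training sets:** With these $t_r$ and $\nu_r$, any positive definite matrices $\Sigma_r$ can be realized by data. Let $N$ be a multiple of $mN_*$, where $N_*$ is a common denominator of the $\nu_r$. Take $P=\alpha N$ and $N_0=2P$. Class $r$ has $\nu_rN$ examples, whose inputs $x^\mu=\sqrt{N_0\lambda_r}\,e_\mu$ lie on distinct coordinate axes. Their labels run cyclically through the $m$ columns of $\sqrt{m\lambda_r/\nu_r}\,\Sigma_r^{1/2}$.

The function $S$ is then independent of $N$. The conditional mean predictor is linear in $x$, and for $x^\mu$ in class $r$ it equals

$$\langle f(x^\mu)\rangle_Q=Q(Q+t_rI)^{-1}y^\mu. \tag{9}$$

### B. A single output

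Taking $m=1$ and $\Sigma_r=\rho_r$ gives the following result (Appendix C).

**Theorem 2.** *Assume (7), and fix $T>0$ and $k\ge2$. There is a well-conditioned family with one output for which $S$ has exactly $k$ global minima, with distinct mean predictors. For large $N$, the Langevin dynamics $d\Theta=-\nabla E\,dt+\sqrt{2T}\,dB$ has spectral gap at most $e^{-cN}$.*

**Entropic barriers:** For $L=1$ and $N>m$, every local minimum of $E$ is global. Indeed, $E$ is a convex function of the Gram matrix of the columns of $(A,W_1)$. At a critical point $AA^\top=W_1W_1^\top$, so $(A,W_1)$ has rank at most $m<N$. Rank-deficient local minima of such factorized problems are global [13]. Thus, for $L=1$, the wells in Theorem 2 do not come from suboptimal minima of the cost. They come from the volume of weight space at each value of $Q$.

## IV. MULTIPLE OUTPUTS

### A. The eigenvectors of the order parameter

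With several outputs, the potential $V$ holds each eigenvalue of $Q$ in one of the wells and leaves the eigenvectors free. Let $\Pi_a(Q)$ be the spectral projector of $Q$ onto the eigenvalues whose nearest well is $q_a$, with ties broken downward. Then $\Pi=(\Pi_1,\dots,\Pi_k)$ is an *orthogonal decomposition*, meaning a list of orthogonal projectors with sum $I$. Noncommuting $\Sigma_r$ can assign it any linear energy (Appendix D).

**Lemma 3.** *In the setting of Lemma 2, there is a rational $\kappa\in(0,1]$ with the following property. For every $m$ and all symmetric $m\times m$ matrices $\Phi_1,\dots,\Phi_k$ of operator norm at most $5$, there are matrices $\rho_rI/2\preceq\Sigma_r\preceq2\rho_rI$ for which*

$$\Big|S(Q)-S_0-\operatorname{Tr}V(Q)-\kappa\,\mathcal E(\Pi(Q))\Big|\le\tfrac12\operatorname{Tr}V(Q). \tag{10}$$

*Here $S_0=ms_0$ and $\mathcal E(\Pi)=\sum_a\operatorname{Tr}\Phi_a\Pi_a$.*

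In particular, $\min S=S_0+\kappa\min\mathcal E$ exactly.

### B. Embedding an Ising model

We write an antiferromagnetic Ising model with fields in terms of occupation variables $z\in\{0,1\}^n$:

$$\mathcal H(z)=\sum_{i<j}J_{ij}z_iz_j-\sum_ih_iz_i,\qquad 0\le J_{ij}\le1,\quad|h_i|\le1. \tag{11}$$

To keep the data well conditioned as $n$ grows, we use a fixed number of wells, $k=4$. Let $m=2n$ and $D=\operatorname{diag}(d_i)$, with $d_i=1+i/n$. Let $\Xi$ be the symmetric matrix with entries $\sqrt{J_{ij}}$ and zero diagonal. For a small $\epsilon\ge0$, define the $n\times2n$ matrices

$$M_1=(-\epsilon\Xi,\ I),\quad M_2=(I,\ 0),\quad M_3=(-D,\ I),\quad M_4=(I,\ D).$$

Take $\Phi_a=M_a^\top M_a$, and subtract $\epsilon^2\operatorname{diag}(h,0)$ from $\Phi_1$. Then

$$\mathcal E(\Pi)=\sum_{a=1}^4\|M_a\Pi_a\|^2-\epsilon^2\sum_{i=1}^nh_i(\Pi_1)_{ii}. \tag{12}$$

At $\epsilon=0$, the kernel of $M_a$ is spanned by the unit vectors $v_{ia}$, $1\le i\le n$, where

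$$v_{i1}=(e_i,0),\quad v_{i2}=(0,e_i),\quad v_{i3}=\frac{(e_i,\,d_ie_i)}{\sqrt{1+d_i^2}},\quad v_{i4}=\frac{(-d_ie_i,\,e_i)}{\sqrt{1+d_i^2}}.$$

The $i$-th plane of output space thus has two orthonormal bases of zero energy. These are the two states of spin $i$. Set

$$\Pi_a(z)=\sum_iz_i\,v_{ia}v_{ia}^\top\ \ (a=1,2),\qquad\Pi_a(z)=\sum_i(1-z_i)\,v_{ia}v_{ia}^\top\ \ (a=3,4), \tag{13}$$

and $Q_z=\sum_aq_a\Pi_a(z)$.

Because the slopes $d_i$ differ, the planes cannot mix at zero energy. The term $\epsilon\Xi$ tilts $v_{j1}$ toward $v_{i2}$. When both sites are occupied, this tilt conflicts with the orthogonality of eigenvectors, and the conflict produces the interaction.

**Theorem 3.** *Assume (7) and fix $T>0$. There are constants $c,C,\delta_0>0$ such that the following holds for every $n$, every Hamiltonian (11), and $0\le\epsilon\le cn^{-5}$. The training sets defined by (12) and Lemma 3 are well conditioned, uniformly in $n$. The closed balls $\mathcal B_z$ of radius $\delta_0$ around the $2^n$ matrices $Q_z$ are disjoint. Moreover:*

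*(a) The minimum of $S$ over $\mathcal B_z$ is attained within $\delta_0/2$ of $Q_z$, hence at a solution of the BPKR equation, and*

$$\Big|\min_{\mathcal B_z}S-S_0-\kappa\epsilon^2\mathcal H(z)\Big|\le C\epsilon^3n^5. \tag{14}$$

*(b) Outside the balls, $S\ge S_0+c/n^2$.*

The proof is in Appendix D. By Lemma 1, the valleys of the actual network have Gibbs weights

$$\log Z(\mathcal B_z)=-\tfrac N2\big[S_0+\kappa\epsilon^2\mathcal H(z)\big]+O(N\epsilon^3n^5+n^2\log N).$$

**Couplings of either sign:** The restriction $J_{ij}\ge0$ costs only a factor of two in $n$. Give each site a partner $z_i'$ and add a dominant penalty proportional to $(z_i+z_i'-1)^2$, which is a repulsion plus fields. On the states with $z_i'=1-z_i$, an attraction $-z_iz_j$ equals $z_i'z_j-z_j$. After rescaling, the lowest valleys therefore reproduce any Ising spin glass.

## V. COMPUTATIONAL HARDNESS

### A. The predictor

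By (9), the output of the network reads off the state of a spin. This gives the main result (Appendix E).

**Theorem 4.** *Assume (7) and fix a rational $T>0$. There are constants $c,C>0$ for which the following problem is NP-hard. The input consists of a width $N$, a training set with $P=\alpha N$ examples and $m\le N$ outputs, and a test input $x$. The spectra of $K_0$ and $\mathcal R_0$ lie in $[1/C,C]$, the test input has $K_0(x,x)\le C$, and every entry has $O(\log N)$ bits. The task is to compute the first component of $\langle f(x)\rangle$ within additive error $c$.*

The difficulty does not come from high precision or from a nearly singular kernel. It is also not a finite-size effect. The instances have $m=O(N^{1/16})$, and the proof applies equally to the BPKR prediction, obtained by evaluating (9) at a global minimum of $S$.

### B. Training with weight decay

For $L\ge2$, the concave term $Lq^{1/L}$ belongs to the cost (2) itself. The construction then works without the entropic terms (Appendix E).

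**Theorem 5.** *Fix $L\ge2$ and a rational weight decay $T>0$. There is a constant $c>0$ such that computing $\min_\Theta E$ within additive error $cm^{-12}$ is NP-hard. This holds for well-conditioned data with $N,N_0,P=O(m)$ and entries of $O(\log m)$ bits.*

Without weight decay, this problem is linear least squares. With weight decay and $L=1$, it is convex regression with a nuclear-norm penalty.

> **Solvability of the BPKR with $m$ outputs**
>
> - $T=0$ [3], or commuting $\Sigma_r$: $m$ independent scalar problems.
> - $T>0$, $L=1$, $\alpha\le1$: one strictly convex problem.
> - $T>0$, any other $(L,\alpha)$: there can be $2^{m/2}$ valleys, and prediction is NP-hard as $m$ grows.

## VI. DISCUSSION

**Summary:** At zero temperature, a DLNN sees its labels through one matrix, $\mathcal R_0$. Temperature resolves this matrix into contributions $\Sigma_r$ from different input scales. A bounded number of noncommuting contributions suffices to encode a spin glass. The BPKR remains correct in this situation, by Lemma 1. What cannot be extended, unless $\mathsf P=\mathsf{NP}$, is its efficient solution for arbitrary data. The same limit applies to any exact formula for the finite-width predictor, including those of [8,9].

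**Relation to other work:** The free energy (4) is due to [3]. The Gaussian mixture and Wishart representations used in Appendix A are those of [8,9]. Theories of nonlinear networks with one hidden layer use (4) with a different kernel [4,5], so the convexity statement in Theorem 1 applies to their equations too.

Weight decay is known to create extra minima and first-order transitions in the *cost* of linear networks with at least two hidden layers [14–16]. Those works solve the single-output problem or follow singular values that are learned in order. To our knowledge, no hardness result was known for either the cost (2) or its Gibbs distribution.

Regression with an $\ell_p$ penalty, $0<p<1$, is NP-hard [17]. This transfers to diagonal networks, and to matrix problems whose measurements select individual entries. In (2), however, every output is observed on every input, and even a rank constraint can be handled by a singular value decomposition. The discrete variables must therefore be created from a problem with no preferred coordinates, which is the purpose of Section IV.

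Several ingredients have precedents. A log-determinant produced by marginalization acts as a concave penalty in sparse Bayesian learning [18]. The energy $\mathcal E$ is a sum of heterogeneous quadratic forms, as studied in [19]. The rigidity of our spins reflects the cross-ratio invariant of four subspaces [20]. Functions that are easy to minimize and hard to sample were constructed in [21]. The case $L=1$ of Theorem 4 exhibits a separation of this kind in a standard statistical model.

**Limitations and extensions:** Our training sets are designed, and the results say nothing about typical data. Their scales are matched to $T$, so they do not concern the limit $T\to0$ at fixed data. The constants and exponents have not been optimized. The sampler of Theorem 1 does not cover the window $P\le N\le P+m$. It would be interesting to know whether random anisotropic data with many outputs already produce a glassy free energy in narrow networks.

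## APPENDIX A: FINITE-WIDTH BOUNDS

We use a standard inequality. For any matrix product $F=F_L\cdots F_1$,

$$L\operatorname{Tr}(F^\top F)^{1/L}\le\sum_l\|F_l\|^2. \tag{A1}$$

It follows from the arithmetic–geometric mean inequality and Horn's bound on singular values, $\sum_i s_i(F)^p\le\sum_i\prod_l s_i(F_l)^p$, taken at $p=2/L$ [22].

**The prior of $Q$:** Write $G=N^{-L/2}B_L\cdots B_1$, where $B_1=A$ and the other factors are the transposed weight matrices. Let $G_l=N^{-l/2}B_l\cdots B_1$, with $G_0=I_m$, and write its polar form as $G_l=O_lQ_l^{1/2}$. The matrix $B_lO_{l-1}$ is an $N\times m$ standard Gaussian matrix, independent of the earlier factors. Hence $Q=Q_L$, where

$$Q_l=Q_{l-1}^{1/2}U_lQ_{l-1}^{1/2}$$

and the $U_l$ are independent normalized Wishart matrices. Their density is

$$\mathcal N_N\,(\det U)^{-(m+1)/2}e^{-N\iota(U)/2},\qquad\iota(U)=\operatorname{Tr}(U-I)-\log\det U.$$

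Here $\mathcal N_N=(N/2e)^{Nm/2}/\Gamma_m(N/2)$, and $\Gamma_m$ is the multivariate Gamma function. By Stirling's formula, both $|\log\mathcal N_N|$ and $|\log\mathcal N_m|$ are at most $Cm^2\log N$.

The matrix $Q_l^{1/2}$ equals an orthogonal matrix times $U_l^{1/2}Q_{l-1}^{1/2}$. Thus (A1) and the multiplicativity of determinants give

$$\sum_l\iota(U_l)+\ell(Q)\ge S(Q), \tag{A2}$$

with equality when every $U_l$ equals $Q^{1/L}$.

**Proof of Lemma 1:** On the set $\{S\ge s\}$, (A2) and $\ell\ge0$ imply

$$e^{-N\ell/2}\le e^{-(N-m)s/2}\prod_le^{(N-m)\iota(U_l)/2}.$$

Each factor in the product has mean $\mathcal N_N/\mathcal N_m$. Since $ms\le C_0m^2$, the upper bound follows.

For the lower bound, restrict each $U_l$ to the ball of radius $N^{-2}$ around $Q_*^{1/L}$. This region has volume at least $N^{-Cm^2}$. Products and square roots are Lipschitz, with constants independent of $m$, on matrices whose spectra are bounded above and below. So $\|Q-Q_*\|\le CN^{-2}\le1/N$ on the region. The left side of (A2) has Lipschitz constant at most $Cm$ there, by (5), and is therefore at most $S(Q_*)+CmN^{-2}$. The determinant factors are at least $e^{-Cm^2}$. Integrating gives the bound. ∎

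## APPENDIX B: WIDE NETWORKS WITH ONE HIDDEN LAYER

**Proof of Theorem 1:** Let $\lambda_\mu\ge0$ be the $P$ eigenvalues of $K_0$, and let $\tilde y^\mu$ be the labels in its eigenbasis. For $L=1$,

$$S=\operatorname{Tr}(Q-I)-(1-\alpha)\log\det Q+\frac1N\sum_\mu\Big[\log\det\big(Q^{-1}+\tfrac{\lambda_\mu}{T}I\big)+\tilde y^{\mu\top}(\lambda_\mu Q+TI)^{-1}\tilde y^\mu\Big].$$

For $b\ge0$, the function $\log(1/q+b)$ has second derivative $q^{-2}-b^2(1+bq)^{-2}>0$. The trace of a strictly convex function is strictly convex, and matrix inversion is convex. So $S$ is strictly convex for $\alpha\le1$. By (4), it diverges at the boundary of the cone and at infinity. It therefore has exactly one critical point.

The exact posterior density is proportional to $(\det Q)^{-(m+1)/2}e^{-NS/2}$. The prefactor replaces the coefficient $1-\alpha$ by $(N-P-m-1)/N$. This proves log-concavity when $N\ge P+m+1$.

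Let "poly" denote a polynomial in the parameters listed in the theorem. We have $0\le N\ell\le\mathrm{poly}\cdot(1+\operatorname{Tr}Q)$. By Jensen's inequality, the posterior density is then at most $e^{\mathrm{poly}}$ times the Wishart density. Hence all but $\xi/2$ of its mass lies in a convex body $e^{-\mathrm{poly}}I\preceq Q\preceq\mathrm{poly}\cdot I$. This body contains a unit ball, and the log-density varies over it by a polynomial amount.

A log-concave density on a convex body can be sampled in time polynomial in the dimension, the ratio of outer to inner radius, the variation of the log-density, and $1/\xi$ [23]. Applying this result completes the proof. ∎

## APPENDIX C: CONSTRUCTION OF THE WELLS

**Proof of Lemma 2:** Write $q=\Lambda p$ and $q_a=\Lambda a$, for a rational scale $\Lambda$ chosen below. Call a function of $p$ *$\delta$-small* if it is at least $-\delta$ on $(0,\infty)$ and its $C^2$ norm on $\mathcal I=[1/2,k+1]$ is at most $\delta$. In this proof, $c$ and $C$ depend only on $k$.

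*Step 1: the target shape.* Partial fractions give

$$w(p):=\int_0^1\frac{\prod_{a=1}^k(p-a)^2}{\prod_{i=1}^{2k}(p+i+s)}\,ds=1+\int_1^{2k+1}\frac{\psi(\tau)}{p+\tau}\,d\tau,$$

where $\psi$ is piecewise polynomial with rational coefficients. Extend $\psi$ by zero, and fix a rational $\theta>0$ with $\theta|\psi|\le1/2$. For $p\ge0$ we have $w(p)\ge c\,d(p)$, where $d(p)=\min\{1,\min_a(p-a)^2\}$.

*Step 2: cancelling the concave term.* Put $\beta=0$ if $\alpha>1$, and $\beta=1/L$ otherwise. Let $g_*$ be the function (6) with the whole load $\alpha$ at the single point $t=\Lambda\tau_-$. We claim that for each $\delta>0$ there are positive rationals $\tau_-<1$, $\tau_+>2k+1$ and $\Lambda$, and a number $\Gamma>0$, such that

$$\frac{g_*(\Lambda p)}{\Gamma}+\int_{\tau_-}^{\tau_+}\frac{\tau^\beta\,d\tau}{p+\tau} \tag{C1}$$

is a constant plus a $\delta$-small function.

If $\alpha>1$, take $\Gamma=\alpha-1$. Up to a constant, (C1) equals

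$$\frac{L(\Lambda p)^{1/L}+\log(1+\tau_-/p)}{\alpha-1}+\log(1+p/\tau_+).$$

This is nonnegative, and it tends to zero in $C^2(\mathcal I)$ as $\Lambda,\tau_-\to0$ and $\tau_+\to\infty$.

If $\alpha\le1$, then $L\ge2$ and $0<\beta<1$. Take $\Gamma=L\Lambda^\beta\sin(\pi\beta)/\pi$ and use the identity

$$\int_0^\infty\frac{\tau^{\beta-1}p}{p+\tau}\,d\tau=\frac{\pi p^\beta}{\sin\pi\beta}.$$

Up to a constant, (C1) equals

$$\int_{(0,\tau_-)\cup(\tau_+,\infty)}\frac{\tau^{\beta-1}p}{p+\tau}\,d\tau+\frac{\alpha\log(p+\tau_-)-\log p}{\Gamma}. \tag{C2}$$

The integral is nonnegative, and it tends to zero in $C^2(\mathcal I)$ as $\tau_-\to0$ and $\tau_+\to\infty$. Fix $\tau_\pm$ so that it is $\delta/2$-small. For $p\ge\tau_+$, the integral is at least a positive multiple of $p^\beta$. The numerator of the second term is at least $-\max(0,\log p)$. Taking $\Lambda$, and hence $\Gamma$, large proves the claim.

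*Step 3: finitely many input scales.* Let $\Delta\tau=(\tau_+-\tau_-)/R$ and $\tau_r=\tau_-+(r-1)\Delta\tau$. Set

$$t_r=\Lambda\tau_r,\qquad\rho_r=\Gamma\Lambda\,\Delta\tau\,\big[\tau_r^\beta+\theta\psi(\tau_r)+\chi(\tau_r)\big],$$

with $\chi=0$ for now. As $R\to\infty$, the Riemann sums $\Gamma^{-1}\sum_r\rho_r/(q+t_r)$ converge uniformly on $p\ge0$, together with two derivatives. Fix a large $R$.

Give the points $r\ge2$ small positive rational loads $\nu_r$, and give the remaining load to $r=1$. Up to a constant, this changes $g_*$ by $\sum_{r\ge2}\nu_r\log[(p+\tau_r)/(p+\tau_-)]$, which can be made as small as we wish. For a suitable rational $s_0$, we obtain

$$V(\Lambda p)/\Gamma=\theta w(p)+e(p),$$

where $e$ is $4\delta$-small.

*Step 4: exact degeneracy.* Let $\chi$ be supported on $[1,2]$, and there let it be a combination of the $2k$ functions $(a+\tau)^{-1}$ and $(a+\tau)^{-2}$. Its contribution is added to $e$. The conditions $e(a)=e'(a)=0$ then form a linear system for its coefficients.

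Up to signs, the matrix of this system is a Riemann approximation to the Gram matrix of these functions on $[1,2]$. The functions are linearly independent. For $R$ large, the solution therefore satisfies $|\chi|\le C\delta$, and the corrected $e$ is $C\delta$-small.

Taylor's theorem near the wells, and the lower bound on $e$ elsewhere, give $e\ge-C\delta\,d(p)$. For small $\delta$ we conclude that $V/\Gamma\ge\theta w/2$ and $V(q_a)=0$. All the $\rho_r$ are positive, because $\tau^\beta\ge1$ on the supports of $\psi$ and $\chi$.

Finally, each $\rho_r$ is a fixed arithmetic expression in rationals, their roots and logarithms, $\pi$ and $\sin(\pi/L)$. It is therefore computable in polynomial time. ∎

**Proof of Theorem 2:** Here $S=s_0+V$. Its global minima are the $q_a$, and their predictors (9) are distinct.

The spectral gap is at most $T\langle|\nabla_\Theta u|^2\rangle/\operatorname{Var}u$ for any test function $u$. Let $u$ be a smooth function of $Q$ that equals $1$ for $Q\le4q_1/3$ and $0$ for $Q\ge5q_1/3$. By Lemma 1, each of these two regions has probability at least $N^{-C}$, and the interval between them has probability at most $e^{-cN}$.

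The gradient vanishes outside that interval, and $|\nabla_\Theta u|^2\le C(1+|\Theta|)^{4L}$. The Gibbs density is at most $e^{CN}$ times the Gaussian prior, again by Lemma 1. Gaussian tails then give $\langle(1+|\Theta|)^{8L}\rangle\le N^C$. The Cauchy–Schwarz inequality completes the proof. ∎

## APPENDIX D: MULTIPLE OUTPUTS

**Proof of Lemma 3:** The span of the functions $1/(q+t_r)$, $r\le2k$, consists of all polynomials of degree below $2k$ divided by $\prod_{r\le2k}(q+t_r)$. Hermite interpolation therefore gives functions

$$\varphi_a(q)=\sum_r\frac{b_{ar}}{q+t_r},\qquad\varphi_a(q_{a'})=\delta_{aa'},\qquad\varphi_a'(q_{a'})=0,$$

with rational $b_{ar}$. These functions and their second derivatives are bounded on $[0,\infty)$. Let $\mathbf 1_a(q)$ indicate that $q_a$ is the well nearest to $q$. By (8), $|\varphi_a-\mathbf 1_a|\le CV$.

Take $\Sigma_r=\rho_rI+\kappa\sum_ab_{ar}\Phi_a$. Then (5) becomes

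$$S(Q)=S_0+\operatorname{Tr}V(Q)+\kappa\sum_a\operatorname{Tr}\Phi_a\varphi_a(Q).$$

Evaluate the traces in an eigenbasis of $Q$. Replacing $\varphi_a(Q)$ by $\mathbf 1_a(Q)=\Pi_a(Q)$ changes the last term by at most $C\kappa\operatorname{Tr}V(Q)$. A small $\kappa$ gives both (10) and the bounds on $\Sigma_r$. ∎

The next lemma describes the energy (12). Write $\Delta(\Pi,z)=\max_a\|\Pi_a-\Pi_a(z)\|$.

**Lemma 4.** *Let $0\le\epsilon\le n^{-3}$, and let $\Pi$ denote an orthogonal decomposition.*

*(i) If $\zeta\ge\epsilon^2n^2$ and $\mathcal E(\Pi)\le\zeta$, then $\Delta(\Pi,z)\le Cn\sqrt\zeta$ for some $z\in\{0,1\}^n$.*

*(ii) If $\Delta(\Pi,z)\le C_1\epsilon n^2$, then $\mathcal E(\Pi)\ge\epsilon^2\mathcal H(z)-C\epsilon^3n^5$, where $C$ depends on $C_1$.*

*(iii) For each $z$, some $\Pi$ satisfies $\Delta(\Pi,z)\le C\epsilon n^2$ and $\mathcal E(\Pi)\le\epsilon^2\mathcal H(z)+C\epsilon^3n^5$.*

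*Proof.* Write each projector in $n\times n$ blocks,

$$\Pi_a=\begin{pmatrix}\mathsf A_a&\mathsf B_a^\top\\ \mathsf B_a&\mathsf C_a\end{pmatrix}.$$

Let $\hat z=\operatorname{diag}(z)$. Note that $\|\Xi\|\le n$ and $\frac12\|\hat z\Xi\hat z\|^2=\sum_{i<j}J_{ij}z_iz_j$. The field term in (12) is at most $\epsilon^2n$ in absolute value. It differs from $-\epsilon^2\sum_ih_iz_i$ by at most $\epsilon^2\sqrt n\,\Delta(\Pi,z)$, which is within the errors allowed in (ii) and (iii).

(i) Let $\approx$ denote equality up to $O(\sqrt\zeta)$ in Frobenius norm. The hypothesis gives $M_a\Pi_a\approx0$ and $\epsilon\Xi\approx0$. In blocks, this reads

$$\mathsf B_1,\ \mathsf C_1,\ \mathsf A_2,\ \mathsf B_2\approx0,$$

$$\mathsf B_3\approx D\mathsf A_3,\quad\mathsf C_3\approx D\mathsf A_3D,\quad\mathsf B_4\approx-\mathsf C_4D,\quad\mathsf A_4\approx D\mathsf C_4D.$$

Since $\sum_a\mathsf B_a=0$, we get $D\mathsf A_3\approx\mathsf C_4D$. Transposing gives $\mathsf A_3D\approx D\mathsf C_4$. Adding the two relations shows that the matrix with entries $(d_i+d_j)(\mathsf A_3-\mathsf C_4)_{ij}$ is $\approx0$. Hence $\mathsf A_3\approx\mathsf C_4$, and then $D\mathsf A_3\approx\mathsf A_3D$. As $|d_i-d_j|\ge1/n$ for $i\ne j$, the off-diagonal part of $\mathsf A_3$ has norm $O(n\sqrt\zeta)$.

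Define the real numbers $\tilde z_i=1-(1+d_i^2)(\mathsf A_3)_{ii}$, and extend (13) to real arguments. The relations above, together with $\sum_a\mathsf A_a=\sum_a\mathsf C_a=I$, give $\Delta(\Pi,\tilde z)=O(n\sqrt\zeta)$.

The $\tilde z_i$ are eigenvalues of $\Pi_1(\tilde z)$, whereas $\Pi_1$ has only the eigenvalues $0$ and $1$. By the Hoffman–Wielandt inequality, $\tilde z$ is within Euclidean distance $O(n\sqrt\zeta)$ of a point $z\in\{0,1\}^n$.

(ii) The lower left block of $\Pi_2\Pi_1=0$ is $\mathsf B_2\mathsf A_1+\mathsf C_2\mathsf B_1=0$. The matrices $\mathsf B_1$, $\mathsf B_2$, $\mathsf A_1-\hat z$ and $\mathsf C_2-\hat z$ all have norm at most $\Delta=\Delta(\Pi,z)$. So $\hat z(\mathsf B_1+\mathsf B_2)\hat z=O(\Delta^2)$, and

$$\epsilon\,\hat z\Xi\hat z=-\hat z(\mathsf B_1-\epsilon\Xi\mathsf A_1)\hat z-\hat z\mathsf B_2\hat z+O(\Delta^2+\epsilon n\Delta).$$

Now $\mathsf B_1-\epsilon\Xi\mathsf A_1$ is a block of $M_1\Pi_1$, and $\mathsf B_2^\top$ is a block of $M_2\Pi_2$. Therefore

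$$\|M_1\Pi_1\|+\|M_2\Pi_2\|\ge\epsilon\|\hat z\Xi\hat z\|-C\epsilon^2n^4.$$

It follows that $\|M_1\Pi_1\|^2+\|M_2\Pi_2\|^2\ge\frac12\epsilon^2\|\hat z\Xi\hat z\|^2-C\epsilon^3n^5$.

(iii) Take $\Pi_a=e^{\epsilon\Omega}\Pi_a(z)e^{-\epsilon\Omega}$, where

$$\Omega=\begin{pmatrix}\Omega'&-F^\top\\F&\Omega''\end{pmatrix},\qquad F=(I-\hat z/2)\,\Xi\hat z,$$

and $\Omega',\Omega''$ are antisymmetric. Then $\|M_a\Pi_a\|=\|M_ae^{\epsilon\Omega}\Pi_a(z)\|$, and the matrix on the right vanishes at $\epsilon=0$. We compute its term of order $\epsilon$.

For $a=1$, its nonzero block is $(F-\Xi)\hat z=-\hat z\Xi\hat z/2$. For $a=2$, it is $-F^\top\hat z=-\hat z\Xi\hat z/2$.

For $a=3,4$, note that column $i$ of $F$ is zero whenever $z_i=0$. The first-order terms vanish if, for all such $i$ and all $j$,

$$d_j\Omega'_{ji}-d_i\Omega''_{ji}=d_id_jF_{ij},\qquad-d_i\Omega'_{ji}+d_j\Omega''_{ji}=F_{ij}.$$

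If $z_j=0$, then $F_{ij}=0$, and zero entries solve the system. If $z_j=1$, the determinant $d_j^2-d_i^2$ is at least $2/n$ in absolute value, so there is a solution of size $O(n)$. Complete $\Omega'$ and $\Omega''$ by antisymmetry, and set their remaining entries to zero.

Then $\|\Omega\|\le Cn^2$, so $\Delta(\Pi,z)\le C\epsilon n^2$. The terms of higher order in $M_ae^{\epsilon\Omega}\Pi_a(z)$ have norm $O(\epsilon^2n^4)$. Hence $\sum_a\|M_a\Pi_a\|^2\le\frac12\epsilon^2\|\hat z\Xi\hat z\|^2+C\epsilon^3n^5$. ∎

**Proof of Theorem 3:** The $\Phi_a$ have operator norm at most $5$. Lemma 3 therefore applies, and its bounds on $\Sigma_r$ make the data well conditioned.

*The balls.* Put $\phi(q)=q/(q+t_1)$, $\gamma=\phi(q_3)-\phi(q_1)$ and $\delta_0=\gamma t_1/8$. Then $\delta_0\le q_1/4$, so the balls lie in the positive definite cone. The map $Q\mapsto\phi(Q)$ is $1/t_1$-Lipschitz.

If $z_i=1$, the vector $v_{i1}$ is an eigenvector of $Q_z$ with eigenvalue $q_1$. If $z_i=0$, it lies in the span of eigenvectors with eigenvalues $q_3$ and $q_4$. Thus, for $Q\in\mathcal B_z$ and $i\le n$,

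$$\phi(Q)_{ii}\le\phi(q_1)+\gamma/8\ \ \text{if }z_i=1,\qquad\phi(Q)_{ii}\ge\phi(q_1)+7\gamma/8\ \ \text{if }z_i=0. \tag{D1}$$

In particular, the balls are disjoint.

*Localization.* Suppose $S(Q)\le S_0+\zeta$, where $\epsilon^2n^2\le\zeta\le c_1/n^2$ and $c_1$ is a small constant. By (10),

$$\tfrac12\operatorname{Tr}V(Q)+\kappa\,\mathcal E(\Pi(Q))\le\zeta.$$

Since $V\ge0$ and $\mathcal E\ge-\epsilon^2n$, both $\operatorname{Tr}V(Q)$ and $\mathcal E(\Pi(Q))$ are at most $C\zeta$. Now (8) gives $\|Q-\sum_aq_a\Pi_a(Q)\|\le C\sqrt\zeta$. Lemma 4(i) then gives a $z$ with

$$\Delta(\Pi(Q),z)\le Cn\sqrt\zeta,\qquad\|Q-Q_z\|\le Cn\sqrt\zeta\le\delta_0/2. \tag{D2}$$

The choice $\zeta=c_1/n^2$ proves (b).

*The depths.* Take $\Pi$ from Lemma 4(iii), and set $Q=\sum_aq_a\Pi_a$. This matrix lies in $\mathcal B_z$ and has $V(Q)=0$. So (10) gives the upper bound in (14).

Consequently, any minimizer over $\mathcal B_z$ has $S\le S_0+C\epsilon^2n^2$. Apply (D2) to it with $\zeta=C\epsilon^2n^2$. The configuration obtained must be $z$, because the balls are disjoint. The minimizer thus lies within $\delta_0/2$ of $Q_z$ and has $\Delta\le C\epsilon n^2$. Lemma 4(ii) and (10) give the lower bound in (14). ∎

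## APPENDIX E: THE REDUCTIONS

We reduce from the NP-complete problem of deciding whether a graph has an independent set of size $b$ [24]. Number its vertices $2,\dots,n$, with $1\le b<n$. Add a vertex $1$ adjacent to all of them. Set $J_{ij}=1$ on edges and $J_{ij}=0$ otherwise, and put

$$h_1=\frac{b-1/2}{2n},\qquad h_i=\frac1{2n}\quad(i\ge2).$$

Emptying one end of an occupied edge always lowers $\mathcal H$. So the minimum of $\mathcal H$ with $z_1=1$ is $-(b-1/2)/(2n)$. The minimum with $z_1=0$ is $-b_{\max}/(2n)$, where $b_{\max}$ is the independence number of the original graph. These two values differ by at least $1/(4n)$. The ground states have $z_1=0$ exactly when $b_{\max}\ge b$.

Choose a rational $\epsilon=c_2n^{-6}$, with $c_2$ so small that Theorem 3 applies and the error in (14) is at most $\kappa\epsilon^2/(16n)$.

**Proof of Theorem 4:** Let $\mathcal G$ be the union of the balls whose $z_1$ agrees with that of the ground states. By Theorem 3, outside $\mathcal G$ we have

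$$S\ge\min S+\frac{\kappa\epsilon^2}{8n}.$$

Lemma 1 bounds the posterior probability of this set by $N^{Cn^2}e^{-cNn^{-13}}$. Take $N=2N_*C_2n^{16}$, where $C_2$ is a large fixed integer. The probability is then below $\gamma/16$.

The first $m$ labels of class $1$ are the columns of $\sqrt{m\lambda_1/\nu_1}\,\Sigma_1^{1/2}$. Choose coefficients $\omega_\mu$ so that $\sum_{\mu\le m}\omega_\mu y^\mu$ is the first coordinate vector. Take the test input $x=\sum_{\mu\le m}\omega_\mu x^\mu$. Then $K_0(x,x)=\lambda_1|\omega|^2\le C$, and (9) gives

$$\langle f_1(x)\rangle_Q=\phi(Q)_{11}\in[0,1].$$

By (D1), the difference $\langle f_1(x)\rangle-\phi(q_1)$ is at least $13\gamma/16$ if the independent set exists. Otherwise it is at most $3\gamma/16$.

It remains to round the data. Keep the inputs on their axes, and round all entries to precision $N^{-C}$ for a large constant $C$. By (5) and (6), this changes $N\ell(Q)$ by $O(1/N)$, uniformly in $Q$. By (9), the conditional predictor also changes by $O(1/N)$, uniformly in $Q$. So $\langle f_1(x)\rangle$ changes by less than $\gamma/32$.

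The rounded instance can be computed in time polynomial in $n$, since the $\rho_r$ are computable and the $\Sigma_r$ are well conditioned. An approximation of $\langle f_1(x)\rangle$ within $\gamma/4$, compared with the rational number $\phi(q_1)+\gamma/2$, decides the instance. ∎

**Proof of Theorem 5:** Minimize first over $W_1$, which is a ridge regression. Then minimize over the other weights at fixed $Q$, using (A1). Equality in (A1) is attained when each normalized factor is $Q^{1/(2L)}$, padded with zeros. This gives

$$\frac{2}{NT}\min_\Theta E=\min_{Q\succeq0}\Big\{L\operatorname{Tr}Q^{1/L}+\sum_r\operatorname{Tr}\big[\Sigma_r(Q+t_rI)^{-1}\big]\Big\}.$$

The expression in braces is (5) with $g(q)=Lq^{1/L}$.

Lemma 2 holds for this $g$ on all of $[0,\infty)$. In its proof, take $\alpha=1$ and $\beta=1/L$, and omit the second term of (C2). The loads $\nu_r$ no longer affect $g$. Lemma 3 and Theorem 3 use only (5) and the conclusions of Lemma 2, so they hold on the cone $Q\succeq0$. Therefore

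$$\Big|\frac{2}{NT}\min_\Theta E-S_0-\kappa\epsilon^2\min_z\mathcal H(z)\Big|\le\frac{\kappa\epsilon^2}{16n}.$$

If the independent set exists, then $\min\mathcal H\le-b/(2n)$. Otherwise $\min\mathcal H=-(b-1/2)/(2n)$. With $N=mN_*$, the two cases give values of $\min E$ on opposite sides of a known rational threshold, each at distance at least $cn^{-12}$ from it. Rounding the data to $O(\log m)$ bits preserves half of this margin. ∎

## REFERENCES

[1] J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington and J. Sohl-Dickstein, Deep neural networks as Gaussian processes, ICLR (2018).

[2] A. M. Saxe, J. L. McClelland and S. Ganguli, Exact solutions to the nonlinear dynamics of learning in deep linear neural networks, ICLR (2014).

[3] Q. Li and H. Sompolinsky, Statistical mechanics of deep linear neural networks: The back-propagating kernel renormalization, Phys. Rev. X **11**, 031059 (2021); arXiv:2012.04030.

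[4] R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi and P. Rotondo, A statistical mechanics framework for Bayesian deep neural networks beyond the infinite-width limit, Nat. Mach. Intell. **5**, 1497 (2023).

[5] P. Baglioni et al., Kernel shape renormalization explains output-output correlations in finite Bayesian one-hidden-layer networks, Phys. Rev. E **111**, 065312 (2025).

[6] P. Baglioni et al., Kernel renormalization in Bayesian deep neural networks: The equivalent Wishart ansatz in the proportional regime, arXiv:2605.29684 (2026).

[7] B. Hanin and A. Zlokapa, Bayesian interpolation with deep linear networks, PNAS **120**, e2301345120 (2023).

[8] J. A. Zavatone-Veth and C. Pehlevan, Depth induces scale-averaging in overparameterized linear Bayesian neural networks, Asilomar Conference on Signals, Systems, and Computers (2021).

[9] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore and P. Rotondo, Feature learning in finite-width Bayesian deep linear networks with multiple outputs and convolutional layers, J. Mach. Learn. Res. **26** (2025); arXiv:2406.03260.

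[10] T. Laurent and J. von Brecht, Deep linear networks with arbitrary loss: All local minima are global, ICML (2018).

[11] A. Lejay, L. Lenotre and S. Toubra, The thalweg and the loss landscape of deep linear networks without Hessians, arXiv:2611.26671 (2026).

[12] P. Baglioni et al., Two-fluid kernel renormalization: Condensation of hidden units in Bayesian neural networks, arXiv:2612.35680 (2026).

[13] F. Bach, J. Mairal and J. Ponce, Convex sparse matrix factorizations, arXiv:0812.1869 (2008).

[14] L. Ziyin, B. Li and X. Meng, Exact solutions of a deep linear network, NeurIPS (2022).

[15] L. Ziyin and M. Ueda, Zeroth, first, and second-order phase transitions in deep neural networks, Phys. Rev. Research **5**, 043243 (2023).

[16] B. Ladewig, I. T. Ersoy and K. Wiesner, Cascading through the hierarchy: Regularizer-induced feature detection as phase transitions in deep linear neural networks, arXiv:2608.06597 (2026).

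[17] X. Chen, D. Ge, Z. Wang and Y. Ye, Complexity of unconstrained $L_2$–$L_p$ minimization, Math. Program. **143**, 371 (2014).

[18] D. Wipf and S. Nagarajan, A new view of automatic relevance determination, NeurIPS (2007).

[19] M. Bolla, G. Michaletzky, G. Tusnády and M. Ziermann, Extrema of sums of heterogeneous quadratic forms, Linear Algebra Appl. **269**, 331 (1998).

[20] I. M. Gelfand and V. A. Ponomarev, Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space, Colloq. Math. Soc. János Bolyai **5**, 163 (1972).

[21] K. Talwar, Computational separations between sampling and optimization, NeurIPS (2019).

[22] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis* (Cambridge University Press, 1991), Section 3.3.

[23] L. Lovász and S. Vempala, Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization, FOCS (2006).

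[24] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations* (Plenum, 1972).
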